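# On perturbations that make Miljutin's estimate exact at every point

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $F$ be a closed-graph mapping from a complete metric space into a Banach space. A perturbation with Lipschitz constant $\rho$ lowers its rate of covering by at most $\rho$. The known converse results construct a perturbation for one mapping at one point. We show that if $F$ is single-valued and continuous, or if the range space is separable, then every bounded nonexpansive perturbation outside a $\sigma$-porous set causes the largest possible loss at all points of the graph simultaneously, and so do all its multiples. If the range space is separable, a perturbation with this property can be chosen to factor through the real line. In finite dimensions, a single such perturbation serves all sums of a closed-graph definable (for instance, semialgebraic) mapping and a $C^1$ mapping. For a nonzero Banach domain space and a reflexive range space, we characterize the sets on which simultaneous exactness is always possible.

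**Keywords:** metric regularity, rate of covering, radius of regularity, typical nonexpansive mapping, definable mapping.

## 1. Introduction

Consider an inclusion $y\in F(x)$ whose solutions depend on $y$ in a Lipschitz manner, and suppose that $F$ is known only up to an additive Lipschitz error. A classical theorem bounds the damage such an error can do. We ask whether one error can attain this bound at all solutions at once, whether such errors are exceptional, and whether they have to be adapted to $F$.

Throughout the paper, $X$ is a complete metric space, $Y$ is a real Banach space, and $F:X\rightrightarrows Y$ has closed graph $\operatorname{Gr}F$. Balls $B(x,t)$ are closed, $B_Y$ is the unit ball of $Y$, and $X\times Y$ carries the maximum metric.

The *rate of covering* $\operatorname{Sur}F(p)$ at $p\in\operatorname{Gr}F$ is the supremum of those $r>0$ for which there is an $\varepsilon>0$ such that
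$$
B(v,rt)\subset F(B(u,t))\quad\text{whenever }(u,v)\in\operatorname{Gr}F,\ \ d((u,v),p)<\varepsilon,\ \ 0<t<\varepsilon .
$$
The rate is zero if there is no such $r$. It is the reciprocal of the modulus of metric regularity, and $F$ is called *regular* near $p$ if it is positive. By definition, the rate is lower semicontinuous on $\operatorname{Gr}F$ and depends only on the part of the graph near $p$.

For $G:X\to Y$ and $p=(x,y)$ we write $p_G=(x,y+G(x))$. The theorem mentioned above is due to Miljutin (see Dmitruk, Miljutin, Osmolovskii, 1980; for the set-valued version see Ioffe, 2000, or Dontchev, Rockafellar, 2014, Section 5E).

**Theorem 1.1.** *Let $p=(x,y)\in\operatorname{Gr}F$, and let $G:X\to Y$ be Lipschitz with constant $L$ near $x$. Then*
$$
\operatorname{Sur}(F+G)(p_G)\ge \operatorname{Sur}F(p)-L .
$$

Dontchev, Lewis and Rockafellar (2003) proved that, in finite dimensions, $\operatorname{Sur}F(p)$ is the infimum of the norms of the rank one linear operators that destroy regularity near $p$. Linear perturbations do not suffice in Hilbert space (see Ioffe, 2017, Theorem 5.61).

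Ioffe (2003, Theorem 4.1) showed that for a continuous single-valued $F$ with finite rate $r$ at a given point, and for $0<\rho\le r$, some perturbation with Lipschitz constant $\rho$ reduces the rate at that point to $r-\rho$. He asked whether this is also true for set-valued mappings. Gfrerer and Kruger (2023, Theorem 3.1) proved that it is when $X$ and $Y$ are Asplund spaces, using multiples of a single mapping for all $\rho\le r$. These are the closest earlier results known to us. In both, the perturbation is built for the given $F$ and the given point.

We study a stronger property.

**Definition 1.1.** *A nonexpansive mapping $H:X\to Y$ is* exact for $F$ on $S\subset\operatorname{Gr}F$ *if*
$$
\operatorname{Sur}(F+\lambda H)(p_{\lambda H})=\big(\operatorname{Sur}F(p)-|\lambda|\big)^+\qquad\text{for all }p\in S,\ \lambda\in\mathbb R. \tag{1}
$$

The inequality $\ge$ in (1) always holds by Theorem 1.1.

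Our main result, Theorem 4.1, implies that if $F$ is single-valued and continuous, or if $Y$ is separable, then all bounded nonexpansive mappings outside a $\sigma$-porous set are exact on the entire graph. For arbitrary $F$ and $Y$ the same holds on any given separable subset of the graph. When this subset or $Y$ is separable, there are also exact perturbations of the form $\gamma\circ\xi$, where $\xi$ is a real nonexpansive function and $\gamma$ is a nonexpansive curve. This form replaces the local rank one form $\xi(x)y$ used by Ioffe and by Gfrerer and Kruger, which is in general incompatible with exactness on an open set (Remark 3.2).

The general hypothesis of Theorem 4.1 is a relative separability of the set $S$. Theorem 4.2 shows that it cannot be weakened when $X$ is a nonzero Banach space and $Y$ is reflexive.

In finite dimensions the perturbation can largely be freed from $F$ as well. By Theorem 3.1, one mapping $\gamma\circ\xi$ is exact on the entire graph for every sum of a closed-graph definable mapping and a $C^1$ mapping. This class contains, for example, the mappings associated with all variational inequalities with $C^1$ data over convex polyhedra.

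Several ideas come from earlier work. The local model $u\mapsto d(u,x)a$ of a worst perturbation is that of Ioffe (2003). Extreme behavior of typical Lipschitz mappings was established, in other forms, by Borwein and Wang (2000), Bargetz and Dymond (2016), Dymond (2021), and Dymond and Maleva (2025). Our Lemma 2.3 and the porosity argument based on it adapt a construction of Dymond (2021, Lemmas 3.1, 3.3 and 4.1) to metric domains. The next section collects these tools.

## 2. Tight points and cone vectors

We use the principle of Ekeland (1974) in the following form. If $\varphi$ is continuous and bounded below on a complete metric space $(M,d_1)$ and $z_0\in M$, then there is a $z\in M$ such that
$$
\varphi(z)+d_1(z,z_0)\le\varphi(z_0),\qquad \varphi(z')+d_1(z',z)>\varphi(z)\quad\text{for all } z'\ne z .
$$

**Definition 2.1.** *Let $r>0$. A point $(x,y)\in\operatorname{Gr}F$ is* $r$-tight in the direction $e\in B_Y$ *if there are $\tau,C>0$ such that*
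$$
t\le r\,d(u,x)+C\|y+te-v\|\qquad\text{for all }(u,v)\in\operatorname{Gr}F,\ t\in[0,\tau]. \tag{2}
$$
*It is* $r$-tight *if this holds for some $e\in B_Y$.*

The first lemma is a variant of the slope criterion of Ioffe (2000).

**Lemma 2.1.** *If $\operatorname{Sur}F(p)<r$, then $p$ is a limit of $r$-tight points.*

*Proof.* Choose $\varepsilon\in(0,1)$ such that $r'=(1-\varepsilon)r>\operatorname{Sur}F(p)$. Then there are $(u_n,v_n)\to p$ in $\operatorname{Gr}F$, positive $t_n\to0$ and
$$
z_n\in B(v_n,r't_n)\setminus F(B(u_n,t_n)).
$$
Give $\operatorname{Gr}F$ the complete metric $r'd(u,u')+\varepsilon\|v-v'\|$. Ekeland's principle, applied to $(u,v)\mapsto\|z_n-v\|$ with initial point $(u_n,v_n)$, yields $(x_n,y_n)\in\operatorname{Gr}F$ such that
$$
r'd(x_n,u_n)+\varepsilon\|y_n-v_n\|\le r't_n
$$
and
$$
\|z_n-v\|\ge\|z_n-y_n\|-r'd(u,x_n)-\varepsilon\|v-y_n\|\qquad\text{for all }(u,v)\in\operatorname{Gr}F.
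$$
The first inequality shows that $(x_n,y_n)\to p$ and that $x_n\in B(u_n,t_n)$. In particular, $y_n\ne z_n$.

Put $\tau=\|z_n-y_n\|$ and $e=(z_n-y_n)/\tau$. For $(u,v)\in\operatorname{Gr}F$ and $t\in[0,\tau]$, the number $\Delta=\|y_n+te-v\|$ satisfies
$$
\Delta\ge\|z_n-v\|-(\tau-t)\ge t-r'd(u,x_n)-\varepsilon(t+\Delta).
$$
This is (2) at $(x_n,y_n)$ with $C=(1+\varepsilon)/(1-\varepsilon)$. ∎

**Definition 2.2.** *For $G:X\to Y$, $x\in X$, $a\in Y$ and $s>0$, set*
$$
\omega(G,x,a,s)=\frac1s\sup_{u\in B(x,s)}\|G(u)-G(x)-d(u,x)a\|.
$$
*We call $a$ a* cone vector *of $G$ at $x$ if $\liminf_{s\to0}\omega(G,x,a,s)=0$. The set of cone vectors is denoted by $\operatorname{Con}G(x)$.*

The quantity $\omega$ is $1$-Lipschitz in $a$, and it is $(2/s)$-Lipschitz in $G$ for the supremum norm. In particular, $\operatorname{Con}G(x)$ is closed. Also, $\lambda\operatorname{Con}G(x)\subset\operatorname{Con}(\lambda G)(x)$ for all real $\lambda$.

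**Lemma 2.2.** *Let $p=(x,y)$ be $r$-tight in the direction $e$. Then $\operatorname{Sur}F(p)\le r$. If $H:X\to Y$ is such that $\operatorname{Con}H(x)$ contains the segment $[-e,e]$, then*
$$
\operatorname{Sur}(F+\lambda H)(p_{\lambda H})\le(r-|\lambda|)^+\qquad\text{for all }\lambda\in\mathbb R .
$$

*Proof.* We show that $\operatorname{Sur}(F+G)(p_G)\le r-\rho$ whenever $0\le\rho\le r$ and $-\rho e\in\operatorname{Con}G(x)$. The first assertion is the case $G=0$, $\rho=0$. The second is the case $G=\lambda H$, $\rho=\min\{r,|\lambda|\}$.

Let $0<q<\operatorname{Sur}(F+G)(p_G)$. For every small $s>0$ there are $u\in B(x,s)$ and $v\in F(u)$ such that $v+G(u)=y+G(x)+qse$. For $t=qs+\rho d(u,x)$ we have
$$
y+te-v=G(u)-G(x)+\rho d(u,x)e .
$$
When $s$ is small, $t\le\tau$, and (2) gives
$$
qs\le(r-\rho)d(u,x)+Cs\,\omega(G,x,-\rho e,s).
$$
Hence $q\le r-\rho+C\omega(G,x,-\rho e,s)$. Passing to the lower limit, we get $q\le r-\rho$. ∎

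We therefore need perturbations with many cone vectors. Let $\mathcal N(X,Y)$ be the space of bounded nonexpansive mappings $X\to Y$ with the supremum metric, and let
$$
\mathcal P=\mathcal N(\mathbb R,Y)\times\mathcal N(X,\mathbb R)
$$
carry the sum metric. Both spaces are complete, and $(\gamma,\xi)\mapsto\gamma\circ\xi$ is a nonexpansive mapping from $\mathcal P$ into $\mathcal N(X,Y)$.

A set is *$\delta$-separated* if its distinct points are at least $\delta$ apart, and *separated* if this is so for some $\delta>0$.

**Lemma 2.3.** *Let $H\in\mathcal N(X,Y)$, let $N\subset X$ be $4\delta$-separated, and let $0<\theta<1$. Put $R=\theta\delta$ and $\kappa=(1+6\theta)^{-1}$. Given $a_x\in B_Y$ and $b_x\in RB_Y$ for $x\in N$, there is an $\tilde H\in\mathcal N(X,Y)$ such that $\|\tilde H-H\|_\infty\le\theta(3\delta+6\|H\|_\infty)$ and*
$$
\tilde H(u)=\kappa\big(H(x)+b_x+d(u,x)a_x\big)\qquad\text{for }x\in N,\ u\in B(x,R).
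$$

*Proof.* Let $\phi(t)=(1-R/t)^+$ for $t>0$, and $\phi(0)=0$. For $x\in N$ define
$$
K_x(u)=H(x)+b_x+\phi(d(u,x))\big(H(u)-H(x)\big)+\min\{d(u,x),R\}\,a_x .
$$
Since $(1-\phi(t))t\le R$, we have $\|K_x-H\|_\infty\le3R$.

We check that $K_x$ is nonexpansive. Let $t=d(u,x)\ge t'=d(u',x)$, so that $t-t'\le d(u,u')$. If $t'\le R$, then
$$
\|K_x(u)-K_x(u')\|\le\phi(t)t+\min\{t,R\}-t'=t-t'.
$$
If $t'>R$, then
$$
K_x(u)-K_x(u')=\phi(t')\big(H(u)-H(u')\big)+\big(\phi(t)-\phi(t')\big)\big(H(u)-H(x)\big).
$$
The norm of this vector is at most $(1-R/t')d(u,u')+(R/t')(t-t')\le d(u,u')$.

The functions $\chi_x(u)=\min\{1,(2-d(u,x)/\delta)^+\}$ are $(1/\delta)$-Lipschitz, and at each point at most one of them is nonzero. Put $K=H+\sum_{x\in N}\chi_x\,(K_x-H)$. Then
$$
\begin{aligned}
K(u)-K(u')={}&\Big(1-\sum_x\chi_x(u)\Big)\big(H(u)-H(u')\big)+\sum_x\chi_x(u)\big(K_x(u)-K_x(u')\big)\\
&+\sum_x\big(\chi_x(u)-\chi_x(u')\big)\big(K_x(u')-H(u')\big).
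\end{aligned}
$$
The first line is a convex combination of vectors of norm at most $d(u,u')$. The second has at most two nonzero terms, each of norm at most $3\theta d(u,u')$. Thus $\tilde H=\kappa K$ is nonexpansive. It has the required form because $\chi_x=1$ on $B(x,R)$. Finally, $1-\kappa\le6\theta$, so $\|\tilde H-H\|_\infty\le3R+6\theta\|H\|_\infty$. ∎

In the next lemma it is important that $\beta$ does not depend on $\delta$.

**Lemma 2.4.** *For any $(\gamma,\xi)\in\mathcal P$ and $\varepsilon>0$ there is a $\beta\in(0,1)$ with the following property. If $0<\delta\le1$, $N\subset X$ is $4\delta$-separated and $a\in B_Y$, then some pair $(\tilde\gamma,\tilde\xi)\in\mathcal P$ within $\varepsilon$ of $(\gamma,\xi)$ satisfies*
$$
\omega(\tilde\gamma\circ\tilde\xi,x,a,\beta\delta)\le\varepsilon\qquad\text{for all }x\in N .
$$

*Proof.* Take $\theta\in(0,1)$ with $\theta(12+6\|\gamma\|_\infty+6\|\xi\|_\infty)\le\varepsilon$, and put $\beta=\theta^2/4$. Let $R$ and $\kappa$ be as in Lemma 2.3.

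Apply that lemma to $\xi$, with $a_x=1$ and with $b_x$ chosen so that $\xi(x)+b_x\in R\mathbb Z$. For $x\in N$ we get
$$
\tilde\xi(x)\in\kappa R\mathbb Z,\qquad \tilde\xi(u)=\tilde\xi(x)+\kappa d(u,x)\quad\text{on }B(x,R).
$$
Now apply it to $\gamma$ and the set $\kappa R\mathbb Z$, with $\kappa R/4$ in place of $\delta$, all vectors $a_t$ equal to $a$, and all $b_t=0$. We get
$$
\tilde\gamma(t+h)=\tilde\gamma(t)+\kappa|h|a\qquad\text{for }t\in\kappa R\mathbb Z,\ |h|\le\kappa\beta\delta .
$$
The new pair is within $\varepsilon$ of the old one. For $x\in N$ and $u\in B(x,\beta\delta)$,
$$
\tilde\gamma(\tilde\xi(u))-\tilde\gamma(\tilde\xi(x))=\kappa^2d(u,x)a .
$$
It remains to note that $1-\kappa^2\le12\theta\le\varepsilon$. ∎

A subset $A$ of a metric space is *porous* if there are $\alpha,\varepsilon_0>0$ such that, for all $z\in A$ and $\varepsilon\in(0,\varepsilon_0)$, some ball of radius $\alpha\varepsilon$ with center in $B(z,\varepsilon)$ misses $A$. Countable unions of porous sets are called *$\sigma$-porous*. They are of the first category.

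**Proposition 2.1.** *Let $N\subset X$ be separated.*

*(a) Let $a_x\in B_Y$ for $x\in N$. Then all $H\in\mathcal N(X,Y)$ outside a $\sigma$-porous set satisfy $a_x\in\operatorname{Con}H(x)$ for every $x\in N$.*

*(b) Let $a\in B_Y$. Then all $(\gamma,\xi)$ in a residual subset of $\mathcal P$ satisfy $a\in\operatorname{Con}(\gamma\circ\xi)(x)$ for every $x\in N$.*

*Proof.* (a) Let $N$ be $4\delta$-separated, with $\delta\le1$. Let $A_m$ consist of those $H$ with $\|H\|_\infty\le m$ for which there is an $x\in N$ such that $\omega(H,x,a_x,s)\ge1/m$ for all $s\in(0,1/m)$. The exceptional set is $\bigcup_mA_m$.

Let $H\in A_m$ and $0<\theta<1/(12m)$. Lemma 2.3 with $b_x=0$ gives an $\tilde H$ within $9m\theta$ of $H$ such that
$$
\omega(\tilde H,x,a_x,\theta\delta)\le6\theta<\frac1{2m}\qquad\text{for all }x\in N.
$$
Hence the ball of radius $\theta\delta/(4m)$ around $\tilde H$ misses $A_m$. So $A_m$ is porous.

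(b) Let $U_m$ be the set of pairs such that $\sup_{x\in N}\omega(\gamma\circ\xi,x,a,s)<1/m$ for some $s\in(0,1/m)$. This set is open. It is dense by Lemma 2.4, applied with small $\varepsilon$ and $\delta$. Every pair in $\bigcap_mU_m$ has the required property. ∎

## 3. The finite dimensional case: a universal perturbation

In this section $X$ and $Y$ are nonzero finite dimensional normed spaces. We call a mapping *definable* if its graph belongs to some o-minimal structure on the real field. Semialgebraic mappings are the basic example. We need three standard facts about such a structure (see van den Dries, Miller, 1996):

- A set described by a first order formula in terms of definable and semialgebraic sets is definable.
- A point in the closure of a definable set is the limit, as $t\to0$, of a definable mapping from $(0,1)$ into the set.
- A definable mapping on $(0,1)$ is $C^2$ outside a finite set.

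**Theorem 3.1.** *Let $X$ and $Y$ be finite dimensional. There is a residual set of pairs $(\gamma,\xi)\in\mathcal P$ for which $H=\gamma\circ\xi$ has the following property. For every definable $F_0:X\rightrightarrows Y$ with closed graph and every $C^1$ mapping $f:X\to Y$, the mapping $H$ is exact for $F_0+f$ on its entire graph.*

There are uncountably many mappings to deal with, so we cannot simply intersect residual sets chosen for each of them. We use two lemmas instead. The first places cone vectors on all smooth arcs at once. By an *arc* we mean a $C^2$ mapping $c$ from a nondegenerate compact interval into $X$ whose derivative does not vanish.

**Lemma 3.1.** *For a residual set of pairs $(\gamma,\xi)\in\mathcal P$, every arc passes through a point $x$ at which $B_Y\subset\operatorname{Con}(\gamma\circ\xi)(x)$.*

*Proof.* Solomon and Weiss (2016, Theorem 1.3) proved that uniformly discrete dense forests exist in every dimension. After rescaling, this means that there is a $4$-separated set $N\subset X$ with the following property: for each $\eta>0$ there is an $L>0$ such that every segment of length $L$ passes within $\eta$ of a point of $N$.

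For $H\in\mathcal N(X,Y)$, $a\in B_Y$ and $k\in\mathbb N$, let
$$
O(H,a,k)=\{x:\ \omega(H,x,a,s)<1/k\ \text{ for some }s\in(0,1/k)\}.
$$
Writing $u=x+h$ in Definition 2.2, we see that $\omega(H,\cdot,a,s)$ is $(2/s)$-Lipschitz. So $O(H,a,k)$ is open.

Let $\mathcal C_m$ be the family of sets $E\subset X$ for which there are a point $x_0$ and a unit vector $h$ such that
$$
d(x_0+th,E)\le mt^2\qquad\text{for }0\le t\le1/m .
$$
By Taylor's formula, the image of any arc belongs to some $\mathcal C_m$.

Let $V(a,k,m)$ be the set of pairs for which $O(\gamma\circ\xi,a,k)$ meets every $E\in\mathcal C_m$. We claim that its interior is dense in $\mathcal P$.

Fix $(\gamma,\xi)$ and $0<\varepsilon<1/(9k)$, and let $\beta$ be given by Lemma 2.4. Put $\eta=\beta\varepsilon$ and take the corresponding $L$. Choose $\delta\in(0,1/k)$ so small that $L\delta\le1/m$ and $mL^2\delta\le\eta$. Lemma 2.4, applied to the set $\delta N$, gives a pair $(\tilde\gamma,\tilde\xi)$ within $\varepsilon$ of $(\gamma,\xi)$.

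Let $E\in\mathcal C_m$, with associated $x_0$ and $h$. Some point $x_0+th$ with $0\le t\le L\delta$ lies within $\eta\delta$ of a point $x\in\delta N$. Its distance from $E$ is at most $mL^2\delta^2\le\eta\delta$. So there is an $x'\in E$ with $\|x'-x\|\le3\eta\delta$. For any $G$ with $\|G-\tilde\gamma\circ\tilde\xi\|_\infty\le\eta\delta$ we obtain
$$
\omega(G,x',a,\beta\delta)\le\varepsilon+\frac{6\eta\delta+2\eta\delta}{\beta\delta}=9\varepsilon<\frac1k .
$$
Thus $V(a,k,m)$ contains the ball of radius $\eta\delta$ around $(\tilde\gamma,\tilde\xi)$, which proves the claim.

Let $A$ be a countable dense subset of $B_Y$. The intersection of all $V(a,k,m)$ with $a\in A$ and $k,m\in\mathbb N$ is residual. Take a pair in it, put $H=\gamma\circ\xi$, and let $c:I\to X$ be an arc. Each set $O(H,a,k)$ with $a\in A$ meets every subarc, so its preimage under $c$ is open and dense in $I$. By Baire's theorem, some point $x=c(t)$ lies in all these sets. The closed set $\operatorname{Con}H(x)$ then contains $A$, and hence $B_Y$. ∎

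The second lemma says that a positive rate cannot be determined by the points of a single fiber. For $p=(\bar x,\bar y)\in\operatorname{Gr}F$ set
$$
\operatorname{Sur}^\circ F(p)=\liminf_{\substack{(x,y)\to p\\ y\in F(x),\ x\ne\bar x}}\operatorname{Sur}F(x,y).
$$
The value is $\infty$ if $p$ cannot be approached in this way.

**Lemma 3.2.** *For any $F$ with closed graph, $\operatorname{Sur}F(p)$ equals either $0$ or $\operatorname{Sur}^\circ F(p)$.*

*Proof.* By lower semicontinuity, $\operatorname{Sur}F(p)\le\operatorname{Sur}^\circ F(p)$. If the lemma fails, there are numbers $\alpha,r,q$ with
$$
0<\alpha<\operatorname{Sur}F(p)<r<q<\operatorname{Sur}^\circ F(p).
$$
Choose an open neighborhood $W$ of $p$ such that $\operatorname{Sur}F>\alpha$ on $W\cap\operatorname{Gr}F$, and $\operatorname{Sur}F>q$ at the points of this set with $x\ne\bar x$.

By Lemma 2.1, $W$ contains an $r$-tight point. By Lemma 2.2, the rate there is at most $r$, so the point has the form $(\bar x,y)$. With $e$ and $\tau$ as in (2), we have
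$$
y+te\in F(u),\quad 0\le t\le\tau\quad\Longrightarrow\quad t\le r\,d(u,\bar x). \tag{3}
$$
Decrease $\tau$ so that $(u,y+te)\in W$ whenever $t\in[0,\tau]$ and $d(u,\bar x)\le\tau/\alpha+\tau/q$.

For every small $t_0\in(0,\tau)$ there is a $u_0\in B(\bar x,t_0/\alpha)$ with $y+t_0e\in F(u_0)$. The set
$$
M=\{(u,t)\in X\times[t_0,\tau]:\ y+te\in F(u)\}
$$
is complete in the metric $d_1=\max\{q\,d(u,u'),|t-t'|\}$. Apply Ekeland's principle to $(u,t)\mapsto-t$ with initial point $(u_0,t_0)$. We get $(u,t)\in M$ such that $q\,d(u,u_0)\le t-t_0$ and
$$
t'-t<d_1\big((u',t'),(u,t)\big)\qquad\text{for all other }(u',t')\in M. \tag{4}
$$
In particular, $d(u,\bar x)\le t_0/\alpha+\tau/q$, so $(u,y+te)\in W$. By (3), $u\ne\bar x$. Therefore $\operatorname{Sur}F(u,y+te)>q$.

If $t<\tau$, then for small $s>0$ there is a $u'\in B(u,s)$ with $(u',t+qs)\in M$. This contradicts (4). So $t=\tau$, and (3) gives $\tau\le r(t_0/\alpha+\tau/q)$. Letting $t_0\to0$, we arrive at $q\le r$, a contradiction. ∎

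*Proof of Theorem 3.1.* Let $H=\gamma\circ\xi$, where the pair is as in Lemma 3.1. In the first two steps $F$ is definable with closed graph, $p=(\bar x,\bar y)\in\operatorname{Gr}F$, and
$$
r_0=\operatorname{Sur}^\circ F(p),\qquad g(\lambda)=\operatorname{Sur}(F+\lambda H)(p_{\lambda H}).
$$

**Step 1.** We show that
$$
g(\lambda)\le(r_0-|\lambda|)^+\qquad\text{for all }\lambda. \tag{5}
$$
We may assume that $r_0<\infty$. Fix $r>r_0$ and $\varepsilon>0$. The given norms need not be definable, so we choose polyhedral norms $|\cdot|$ on $X$ and $Y$ with $\|\cdot\|\le|\cdot|\le(1+\varepsilon)\|\cdot\|$.

Let $T$ be the set of $(x,y)\in\operatorname{Gr}F$ with $x\ne\bar x$ for which there are $\tau,C>0$ and $e\in Y$ with $|e|\le1+\varepsilon$ such that
$$
t\le r|u-x|+C|y+te-v|\qquad\text{for all }(u,v)\in\operatorname{Gr}F,\ t\in[0,\tau].
$$
This set is definable. It contains all $r$-tight points with $x\ne\bar x$, so $p$ lies in its closure by Lemma 2.1 and the choice of $r$. On the other hand, each point of $T$ is $(1+\varepsilon)^2r$-tight, in the direction $e/(1+\varepsilon)$.

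Choose a definable curve $(c(t),v(t))\in T$ that tends to $p$ as $t\to0$. It is $C^2$ for small $t>0$. Since $c(t)\ne\bar x$ and $c(t)\to\bar x$, the mapping $c$ is not constant on any interval $(0,t_1)$. Each such interval therefore has a subinterval on which $c$ is an arc.

By Lemma 3.1 there are $t_n\to0$ with $B_Y\subset\operatorname{Con}H(c(t_n))$. Lemma 2.2 at the points $(c(t_n),v(t_n))$, together with lower semicontinuity, gives
$$
g(\lambda)\le\big((1+\varepsilon)^2r-|\lambda|\big)^+ .
$$
Letting $\varepsilon\to0$ and $r\to r_0$, we obtain (5).

**Step 2.** If $\operatorname{Sur}F(p)=r_0$, then (1) at $p$ follows from (5). Otherwise, Lemma 3.2 gives $\operatorname{Sur}F(p)=0<r_0$, and we must show that $g\equiv0$.

By Theorem 1.1, $g(\lambda')\ge g(\lambda)-|\lambda-\lambda'|$ for all $\lambda,\lambda'$. As $g(0)=0$, the function $g$ is finite and continuous. The same theorem gives
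$$
\operatorname{Sur}^\circ(F+\lambda H)(p_{\lambda H})\ge r_0-|\lambda| .
$$
By Lemma 3.2 for $F+\lambda H$, each $\lambda\in(-r_0,r_0)$ satisfies either $g(\lambda)=0$ or $g(\lambda)\ge r_0-|\lambda|$. These conditions define disjoint relatively closed subsets of the interval, and the first contains $0$. Hence $g=0$ on the whole interval. For $|\lambda|\ge r_0$ we have $g(\lambda)=0$ by (5).

**Step 3.** Let $F=F_0+f$. Fix $x\in X$ and put $A(u)=f(x)+f'(x)(u-x)$. The mapping $F_0+A$ is definable with closed graph, so $H$ is exact for it. The difference $f-A$ vanishes at $x$ and has arbitrarily small Lipschitz constants near $x$. By Theorem 1.1, applied in both directions, $F+\lambda H$ and $F_0+A+\lambda H$ have the same rates at all points over $x$, for every $\lambda$. Thus (1) holds for $F$ at these points. ∎

**Remark 3.1.** No perturbation is exact for all Lipschitz mappings. Let $X=Y$, and let $H$ be exact everywhere for $3I$. Then $F=3I-H$ has rate $2$ at each point, whereas $F+H$ has rate $3$.

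**Remark 3.2.** The curve $\gamma$ cannot be replaced by a line, even locally and for a single analytic $F$. In the Euclidean plane let
$$
F(x_1,x_2)=(x_1\cos x_2,\ x_1\sin x_2).
$$
Its rate is $1$ wherever $x_1>1$. Suppose that a nonexpansive $H$ has the form $\xi(\cdot)y$, with $\|y\|=1$, on a nonempty open subset of this half-plane. Choose $x$ in that subset with $y\ne\pm(\cos x_2,\sin x_2)$. Then $z=F'(x)^{-1}y$ has norm less than $1$, so $u\mapsto u+\xi(u)z$ is regular near $x$. It follows that $F'(x)+H$ is regular near $x$, and hence so is $F+H$. Thus (1) fails for $\lambda=1$.

## 4. A general exactness theorem

We return to a complete metric space $X$ and a Banach space $Y$. Call $D\subset X\times Y$ *$X$-separated* if there is a $\delta>0$ such that $d(x,u)\ge\delta$ for any two distinct points $(x,y)$ and $(u,v)$ of $D$.

**Definition 4.1.** *A set $S\subset X\times Y$ is* separable over $X$ *if each of its separated subsets is a countable union of $X$-separated sets.*

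Every separable set has this property, since its separated subsets are countable. If $X$ is a single point, the property is ordinary separability.

**Theorem 4.1.** *Let $X$ be a complete metric space, let $Y$ be a Banach space, let $F:X\rightrightarrows Y$ have closed graph, and let $S\subset\operatorname{Gr}F$.*

*(a) If $S$ is separable over $X$, then all $H\in\mathcal N(X,Y)$ outside a $\sigma$-porous set are exact for $F$ on $S$. This applies to $S=\operatorname{Gr}F$ if $Y$ is separable or if $F:X\to Y$ is single-valued and continuous.*

*(b) If $S$ or $Y$ is separable, then $\gamma\circ\xi$ is exact for $F$ on $S$ for all $(\gamma,\xi)$ in a residual subset of $\mathcal P$.*

We first record two ways of verifying the hypothesis.

**Lemma 4.1.** *(a) Let $D\subset X\times Y$. If every $x\in X$ has a neighborhood $U$ such that $D\cap(U\times Y)$ is finite, then $D$ is a countable union of $X$-separated sets.*

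*(b) Let $f_n:X\to Y$, $n\in\mathbb N$, be continuous. If $y\in\operatorname{cl}\{f_n(x):n\in\mathbb N\}$ for all $(x,y)\in S$, then $S$ is separable over $X$.*

*Proof.* (a) The fibers of $D$ are finite. Numbering the points in each fiber, we split $D$ into countably many sets that project injectively into $X$. In any one of them, each point $(x,y)$ admits an $n$ such that $d(u,x)\ge1/n$ for all other points $(u,v)$ of that set. Group the points according to $n$.

(b) Let $D\subset S$ be $\delta$-separated. It is the union of the sets
$$
D_n=\{(x,y)\in D:\ \|y-f_n(x)\|<\delta/3\}.
$$
For fixed $n$, every $x$ has a neighborhood $U$ with $\operatorname{diam}U<\delta$ and $\operatorname{diam}f_n(U)<\delta/3$. Then $D_n$ has at most one point in $U\times Y$, and (a) applies. ∎

Part (b) covers graphs of continuous mappings and of their pointwise limits. With constant $f_n$, it covers all subsets of $X\times Y$ when $Y$ is separable.

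*Proof of Theorem 4.1.* In both parts $S$ is separable over $X$.

**Step 1.** For rational $r>0$ let $S_r=\{p\in S:\operatorname{Sur}F(p)<r\}$. We construct a countable family $\mathcal T_r$ of $X$-separated sets of $r$-tight points such that
$$
S_r\subset\operatorname{cl}\bigcup\mathcal T_r. \tag{6}
$$

For each $k$ take a maximal $(1/k)$-separated subset of $S_r$, and split it into countably many $X$-separated sets. Altogether we obtain countably many $X$-separated sets whose union is dense in $S_r$.

Let $D$ be one of them, with separation constant $\delta$. For each integer $j>3/\delta$, use Lemma 2.1 to replace every point of $D$ by an $r$-tight point within distance $1/j$. The resulting set is $X$-separated with constant $\delta/3$. Let $\mathcal T_r$ consist of all sets obtained in this way. Then (6) holds.

For $T\in\mathcal T_r$ and $p\in T$, fix a direction $e(r,p)$ in which $p$ is $r$-tight.

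**Step 2.** Suppose that a nonexpansive $H$ satisfies
$$
\mu\,e(r,p)\in\operatorname{Con}H(x)\quad\text{for all }p=(x,y)\in T \tag{7}
$$
for every rational $r>0$, every $T\in\mathcal T_r$ and every rational $\mu\in[-1,1]$. Since $\operatorname{Con}H(x)$ is closed, Lemma 2.2 gives
$$
\operatorname{Sur}(F+\lambda H)(p_{\lambda H})\le(r-|\lambda|)^+
$$
for all $p\in\bigcup\mathcal T_r$ and all $\lambda$. The left-hand side is lower semicontinuous in $p\in\operatorname{Gr}F$. By (6), the inequality therefore holds on $S_r$.

If $p\in S$ has finite rate, we let $r$ decrease to $\operatorname{Sur}F(p)$ and obtain (1). If the rate is infinite, (1) follows from Theorem 1.1. So $H$ is exact on $S$.

**Step 3.** There are countably many triples $(r,T,\mu)$. Each $T$ projects injectively onto a separated subset $N_T$ of $X$. By Proposition 2.1(a), condition (7) for a given triple fails only on a $\sigma$-porous set. This proves (a).

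Under the assumption of (b), all directions $e(r,p)$ lie in a separable subspace $Z$ of $Y$. Indeed, if $S$ is separable, each $T$ is countable. Apply Proposition 2.1(b) to each $N_T$ and to each $a$ in a countable dense subset of $Z\cap B_Y$. For a residual set of pairs we get
$$
Z\cap B_Y\subset\operatorname{Con}(\gamma\circ\xi)(x)\qquad\text{for all }T\text{ and all }x\in N_T .
$$
This implies (7) and proves (b). ∎

**Remark 4.1.** A one-point set is separable. Hence, if $r=\operatorname{Sur}F(p)$ is finite and $0\le\rho\le r$, the perturbation $\rho\,\gamma\circ\xi$ from (b) reduces the rate at $p$ to $r-\rho$. The equalities of Ioffe and of Gfrerer and Kruger are thus contained in the case $S=\{p\}$, with neither single-valuedness nor the Asplund property required.

More generally, let $S\ne\emptyset$ be separable over $X$, and let $\bar r=\sup_S\operatorname{Sur}F$ be finite. By Theorems 1.1 and 4.1, the least Lipschitz constant of a perturbation that destroys regularity at every point of $S$ is $\bar r$, and it is attained.

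Our last theorem shows that the hypothesis of Theorem 4.1(a) is the right one, at least for reflexive range spaces.

**Theorem 4.2.** *Let $X\ne\{0\}$ be a Banach space, let $Y$ be reflexive, and let $S\subset X\times Y$. The following are equivalent:*

*(i) $S$ is separable over $X$;*

*(ii) for every $F:X\rightrightarrows Y$ with closed graph, some nonexpansive $H$ is exact for $F$ on $S\cap\operatorname{Gr}F$.*

*If (i) fails, there is even an $F$ with closed graph such that every continuous $H:X\to Y$ admits a point $p\in S\cap\operatorname{Gr}F$ with*
$$
\operatorname{Sur}(F+\lambda H)(p_{\lambda H})=1\qquad\text{for all }\lambda\in\mathbb R. \tag{8}
$$

*Proof.* Theorem 4.1 gives (i) $\Rightarrow$ (ii), so it suffices to prove the last assertion. Let $D\subset S$ be a $\delta$-separated set that is not a countable union of $X$-separated sets. By Lemma 4.1(b), $Y$ is not separable.

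**Step 1.** By a theorem of Lindenstrauss (1966), every reflexive space admits an injective bounded linear operator into some $c_0(J)$. Let $\Lambda:Y\to c_0(J)$ be such an operator, with coordinate functionals $y_j^*$. We may assume that they are all nonzero.

These functionals separate the points of $Y$, so by reflexivity they span a dense subspace of $Y^*$. The cardinality of $J$ is therefore at least the density character of $Y^*$, and hence at least that of $Y$. Consequently, $Y$ can be covered by sets $Y_j$, $j\in J$, of diameter less than $\delta$.

Fix a unit vector $w\in X$. For $p=(x_p,y_p)\in D$, choose $j(p)$ with $y_p\in Y_{j(p)}$, and put
$$
\ell_p=\frac{y^*_{j(p)}}{\|y^*_{j(p)}\|},\qquad L_p=\{(x_p+\ell_p(z)w,\ y_p+z):\ z\in Y\}.
$$
Define $F$ by
$$
\operatorname{Gr}F=\bigcup_{p\in D}\big(L_p\cap B(p,\delta/3)\big).
$$
The pieces are closed and at least $\delta/3$ apart, so the graph is closed. Near $p\in D$ it coincides with $L_p$. Since $\|\ell_p\|=\|w\|=1$, the mapping with graph $L_p$ has rate $1$.

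**Step 2.** Let $H$ be continuous, and suppose that some $p\in D$ satisfies
$$
\ell_p\big(H(x_p+tw)-H(x_p)\big)=0\qquad\text{for all }t\in\mathbb R. \tag{9}
$$
Then the homeomorphism $(u,v)\mapsto(u,\ v+\lambda H(u)-\lambda H(x_p))$ fixes $p$ and maps $L_p$ onto itself. So the graph of $F+\lambda H-\lambda H(x_p)$ coincides with $L_p$ near $p$, and (8) follows.

**Step 3.** Suppose that no $p\in D$ satisfies (9). Then $D$ is the union of the countably many sets
$$
D_{t,n}=\big\{p\in D:\ |y^*_{j(p)}(K_t(x_p))|>1/n\big\},\qquad t\in\mathbb Q,\ n\in\mathbb N,
$$
where $K_t(u)=H(u+tw)-H(u)$.

Fix $t$, $n$ and $x\in X$. Choose a neighborhood $U$ of $x$, of diameter less than $\delta$, on which $\|\Lambda K_t(u)-\Lambda K_t(x)\|_\infty<1/(2n)$. If $p\in D_{t,n}$ and $x_p\in U$, then
$$
|y^*_{j(p)}(K_t(x))|>\frac1{2n}.
$$
As $\Lambda K_t(x)\in c_0(J)$, this leaves only finitely many values of $j(p)$. Each value comes from at most one such $p$, because two of them would be less than $\delta$ apart. So $D_{t,n}\cap(U\times Y)$ is finite.

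By Lemma 4.1(a), each $D_{t,n}$ is a countable union of $X$-separated sets. Then so is $D$, a contradiction. ∎

The set $\{0\}\times Y$ is separable over $X$ only when $Y$ is separable. Together with Theorem 4.1, this gives the following.

**Corollary 4.1.** *Let $X\ne\{0\}$ be a Banach space and let $Y$ be reflexive. Every closed-graph mapping $X\rightrightarrows Y$ has a perturbation exact on its entire graph if and only if $Y$ is separable.*

We do not know whether reflexivity can be omitted from Theorem 4.2 and Corollary 4.1.
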